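# A short proof of local convergence for the inexact semismooth Newton method with application to adaptive state compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alshehri, Antil, Herberg and Kouri proved local q-superlinear convergence of a semismooth Newton method in Banach spaces with inexact function values and inexact generalized Jacobians. We give a shorter, self-contained proof. The map is locally Lipschitz and semismooth at the solution, and the generalized Jacobians have uniformly bounded inverses. The errors satisfy little-o conditions and are relatively small near the solution. This smallness is used tacitly in the original proof and cannot be omitted. Our proof rests on one inequality for the length of a path through four points. We also reprove the convergence of their adaptive method for constrained optimization, for twice continuously differentiable data, an invertible linearized state equation, unit steps and state errors below a fixed threshold. Here one identity replaces the gradient and Hessian error analysis.

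*MSC:* 49M15, 65J15, 65K10

*Keywords:* Semismooth Newton, Inexact gradient and Hessian, Dennis–Moré condition, Backward error, Adaptivity

## 1. Introduction

We study the iteration

$$\widetilde M^k s^k=-\widetilde F_k,\qquad x^{k+1}=x^k+s^k \tag{1.1}$$

for a semismooth equation $F(x)=0$ with solution $\bar x$. Here $\widetilde F_k$ approximates $F(x^k)$, and $\widetilde M^k$ approximates a generalized Jacobian at $x^k$. Both errors occur in dynamic optimization when the state trajectory is compressed to save memory [2,3]. Alshehri, Antil, Herberg and Kouri [1] established local q-superlinear convergence of (1.1) in their Theorem 3.4. Their Theorem 4.12 applies this to an algorithm that adapts the accuracy of the compression.

The exact method is classical [4,5]. For smooth equations, Jacobian errors were analyzed by Dennis and Moré [6] and residual errors by Dembo, Eisenstat and Steihaug [7]. Cătinaş [8,9] combined these error models and showed that they are equivalent. For extensions to nonsmooth and generalized equations, see [10–13].

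The proof in [1] is modelled on Ulbrich's [5, Th. 3.18]. It first bounds the function error and the step by $\|x^k-\bar x\|$, each time absorbing a term into the left-hand side. It then inserts both bounds into the error equation and refers to [5] for the conclusion. The shortest alternative known to us uses the splitting $\|s^k\|\le\|x^k-\bar x\|+\|x^{k+1}-\bar x\|$ from Dennis–Moré theory. This avoids the preliminary bound on the step, but the two errors still need separate absorption arguments. For the adaptive method, [1] also needs the gradient estimates of [2] and an appendix of estimates for the sensitivity, the second adjoint and the Hessian.

We make two simplifications. First, we view the semismoothness remainder, the function error and the Jacobian error as the three edges of one path. A single inequality for its length controls all three, without an intermediate estimate of the step or of either error. Second, we observe that an inexact state is the exact state of a shifted state equation. The computed gradient and Hessian are therefore exact partial derivatives of one $C^2$ function. The first saving is modest, since the abstract theorem never had a long proof. The second removes most of the analysis behind the adaptive theorem.

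Absorption is a standard device, and treating all errors alike is in the spirit of [9]. The second observation is backward error analysis in Wilkinson's sense [14]. Optimality systems perturbed by residuals are used for error estimation in [15]. We have not seen either argument in the form given here.

The statements in [1] need one clarification. Taken literally, its hypotheses do not restrict large errors, and both theorems then fail (Section 5). Its proofs assume that the errors are already small near the solution. We record this as Assumption 3.1(d) and as condition (4.4). Like the proofs in [1], our theorems use unit steps; damping is treated in Remark 3.4(b).

Section 2 sets up the optimization problem. Section 3 proves the abstract theorem and can be read on its own. Section 4 treats the adaptive method, and Section 5 contains the counterexample.

## 2. Problem formulation and inexact derivatives

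Let $U,W,Z,H$ be real Banach spaces, $G$ a real Hilbert space and $K\subset G$ a nonempty closed convex cone with polar $K^-$. Products carry the sum norm. Given $J:U\times Z\to\mathbb R$, $e:U\times Z\to W$, $h:Z\to H$ and $g:Z\to G$, consider

$$\min J(u,z)\qquad\text{subject to}\qquad e(u,z)=0,\quad h(z)=0,\quad g(z)\in K .$$

We assume that the state equation $e(u,z)=0$ has a unique solution $u(z)$, and set $\widehat J(z):=J(u(z),z)$. As in [1], the equation to be solved is the optimality system

$$F(x):=\begin{bmatrix}\widehat J'(z)+h'(z)^*\lambda+g'(z)^*\mu\\ h(z)\\ \operatorname{proj}_{K^-}(\mu+\kappa g(z))-\mu\end{bmatrix}=0, \tag{2.1}$$

where $\kappa>0$, $x=(z,\lambda,\mu)\in X:=Z\times H^*\times G$ and $Y:=Z^*\times H\times G$. Its generalized Jacobians contain $\widehat J''(z)$ as a summand of the $(1,1)$ block.

The derivatives of $\widehat J$ are computed by the adjoint approach [16, Sec. 1.6]. Let $\mathcal L(u,z,p):=J(u,z)+\langle p,e(u,z)\rangle$. At any point $(u,z)$ where $e_u$ is boundedly invertible, and for $v\in Z$, solve

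$$e_u^*p=-J_u,\qquad e_uw=-e_zv,\qquad e_u^*q=\mathcal L_{uu}w+\mathcal L_{uz}v,$$

and put

$$D_1(u,z):=J_z+e_z^*p,\qquad D_2(u,z)v:=-e_z^*q+\mathcal L_{zu}w+\mathcal L_{zz}v. \tag{2.2}$$

For $u=u(z)$ these formulas give $\widehat J'(z)$ and $\widehat J''(z)v$. The inexact method evaluates them at an approximate state, for instance a sketched one. As in the analysis of [1], only the state is approximated.

## 3. Convergence of the abstract method with errors in values and Jacobians

Let $X,Y$ be real Banach spaces, $V\subset X$ open, $F:V\to Y$, and $F(\bar x)=0$. For $x\in V$, let $\partial^*F(x)$ be a nonempty set of bounded linear operators from $X$ to $Y$. We write $B_\delta$ for the closed ball of radius $\delta$ about $\bar x$.

We assume that $F$ is $\partial^*F$-semismooth at $\bar x$. Thus there is a nondecreasing function $\omega$, with $\omega(t)\to0=\omega(0)$ as $t\to0$, such that

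$$\|F(x)-M(x-\bar x)\|\le\omega(\|x-\bar x\|)\,\|x-\bar x\|\qquad\text{for all }M\in\partial^*F(x) \tag{3.1}$$

and all $x$ near $\bar x$. Of local Lipschitz continuity we use only the consequence

$$\|F(x)\|\le L\|x-\bar x\|\qquad\text{for }x\text{ near }\bar x, \tag{3.2}$$

with a constant $L>0$.

**Algorithm 1** (Inexact method). Given $x^0$, for $k=0,1,\dots$:

1. Choose $\widetilde F_k\in Y$ and a boundedly invertible operator $\widetilde M^k:X\to Y$.
2. Solve $\widetilde M^ks^k=-\widetilde F_k$ and set $x^{k+1}=x^k+s^k$.
3. Stop if $s^k=0$.

**Assumption 3.1.** There are $M^k\in\partial^*F(x^k)$ such that, with $\Delta^k:=\widetilde M^k-M^k$ and $\epsilon^k:=\widetilde F_k-F(x^k)$, the following hold. All constants are independent of $k$ and $x^0$.

(a) $M^k$ is boundedly invertible and $\|(M^k)^{-1}\|\le C$.

(b) $\|\Delta^ks^k\|=o(\|s^k\|)$ as $\|s^k\|\to0$.

(c) $\|\epsilon^k\|=o(\|\widetilde F_k\|)$ as $\|\widetilde F_k\|\to0$.

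(d) There are $\delta_0>0$ and $0\le\theta<1/(1+CL)$ such that

$$\alpha_k:=\frac{\|\epsilon^k\|}{\|\widetilde F_k\|}+C\,\frac{\|\Delta^ks^k\|}{\|s^k\|}\le\theta\qquad\text{whenever }x^k\in B_{\delta_0}.$$

Here $0/0:=0$, and $c/0:=\infty$ for $c>0$.

**Remark 3.2.** Conditions (a)–(c) form Assumption 3.2 of [1]. The proof there takes the errors to be small once the iterate is close to $\bar x$. If (b) and (c) are read accordingly, so that both quotients tend to zero uniformly as $x^k\to\bar x$, then (d) is automatic. The next theorem then contains [1, Th. 3.4]. A weaker reading is covered in Remark 3.4(a).

**Theorem 3.3.** *Let (3.1), (3.2) and Assumption 3.1(a), (d) hold. Then there is $\delta>0$ such that, for every $x^0\in B_\delta$, Algorithm 1 either*

(i) *stops with $x^k=\bar x$, or*

(ii) *generates an infinite sequence in $V$ with $x^k\to\bar x$ and $\widetilde F_k\to0$.*

*In case (ii), the convergence is q-superlinear if $\alpha_k\to0$, and in particular if Assumption 3.1(b), (c) hold.*

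**Proof.** Put $d^k:=x^k-\bar x$ and $\rho_k:=C\omega(\|d^k\|)+\alpha_k$. Consider a step near $\bar x$ with $\rho_k<1$, and drop the index. Let $\ell$ be the length of the polygonal path in $Y$ through the four points

$$Md,\qquad F(x),\qquad \widetilde F=-\widetilde Ms,\qquad -Ms .$$

Since $\|v\|\le C\|Mv\|$ for all $v\in X$, its three edges have lengths

$$\|Md-F(x)\|\le C\omega(\|d\|)\,\|Md\|,\qquad \|\epsilon\|=\frac{\|\epsilon\|}{\|\widetilde F\|}\,\|\widetilde F\|,\qquad \|\Delta s\|\le C\frac{\|\Delta s\|}{\|s\|}\,\|Ms\| .$$

Every vertex has norm at most $\|F(x)\|+\ell$, so adding gives

$$\ell\le\rho\,\bigl(\|F(x)\|+\ell\bigr).$$

The end points differ by $M(d+s)$, so $\|d+s\|\le C\ell$. Therefore

$$\|d^k+s^k\|\le\frac{C\rho_k}{1-\rho_k}\,\|F(x^k)\|\le\gamma_k\|d^k\|,\qquad \gamma_k:=\frac{CL\rho_k}{1-\rho_k}. \tag{3.3}$$

Choose $\delta\in(0,\delta_0]$ so that (3.1) and (3.2) hold on $B_\delta\subset V$ and $C\omega(\delta)+\theta<1/(1+CL)$. Then there is $\gamma<1$ with $\gamma_k\le\gamma$ whenever $x^k\in B_\delta$. By induction, all iterates lie in $B_\delta$ and $\|d^{k+1}\|\le\gamma\|d^k\|$.

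If the algorithm stops, then $d^{k+1}=d^k$, so $d^k=0$. Otherwise $d^k\to0$. Hence $s^k\to0$ and $\|\widetilde F_k\|\le\|F(x^k)\|/(1-\theta)\to0$, so (b) and (c) imply $\alpha_k\to0$. Finally, $\alpha_k\to0$ gives $\gamma_k\to0$ in (3.3), which is q-superlinear convergence. $\square$

**Remark 3.4.**

(a) *A weaker reading of the hypotheses.* The proof in [1] uses the decay of the two quotients together with

$$C\|\Delta^ks^k\|\le\tfrac12\|s^k\|,\qquad \|\epsilon^k\|\le\eta\|\widetilde F_k\|,\qquad \eta<1 .$$

These also suffice here. In place of (d), assume both inequalities for $x^k$ near $\bar x$. Assume also that for each $\theta>0$ there are $N$ and $\delta_1>0$, independent of $x^0$, such that $\alpha_k\le\theta$ if $k\ge N$ and $\|d^k\|+\|s^k\|+\|\widetilde F_k\|\le\delta_1$.

The inequalities give $\|s^k\|\le2C\|\widetilde F_k\|\le 2CL\|d^k\|/(1-\eta)$. Thus (d) holds for $k\ge N$, and the first $N$ steps enlarge the error by at most a fixed factor. After shrinking $\delta$, we may apply the theorem from $x^N$. An earlier stop has $\alpha_k=0$ and $F(x^k)=0$, so (3.3) again gives $x^k=\bar x$.

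(b) *Stepsizes.* Let $x^{k+1}=x^k+t^ks^k$ with $0<t_{\min}\le t^k\le1$. Then $d^{k+1}=(1-t^k)d^k+t^k(d^k+s^k)$, and (3.3) gives

$$\bigl|\,\|d^{k+1}\|-(1-t^k)\|d^k\|\,\bigr|\le t^k\gamma_k\|d^k\| .$$

The proof above applies with contraction factor $1-t_{\min}(1-\gamma)$. When $\alpha_k\to0$, the rate is q-superlinear if and only if $t^k\to1$.

Moreover, (3.2) and (3.3) give $\|F(x^k+s^k)\|\le\gamma_k\|F(x^k)\|$. So the backtracking rule $\|F(x^k+ts^k)\|\le(1-\sigma t)\|F(x^k)\|$, with $0<\sigma<1$, accepts $t=1$ as soon as $\gamma_k\le1-\sigma$. This is the rule used in the experiments of [1].

(c) *Krylov methods.* If only $\|\widetilde M^ks^k+\widetilde F_k\|\le\nu_k\|\widetilde F_k\|$ holds, insert $-\widetilde M^ks^k$ as an additional vertex of the path. Then (3.3) holds with $\nu_k$ added to $\alpha_k$.

## 4. Application of Algorithm 1 to optimization with inexact states

We return to (2.1). Let $\bar x=(\bar z,\bar\lambda,\bar\mu)$ be a zero of $F$, and let $\bar u:=u(\bar z)$.

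**Assumption 4.1.**

(a) $J$ and $e$ are $C^2$ near $(\bar u,\bar z)$, the maps $h$ and $g$ are $C^2$ near $\bar z$, and $e_u(\bar u,\bar z)$ is boundedly invertible.

(b) $F$ is $\partial^*F$-semismooth at $\bar x$, and the chosen $M^k\in\partial^*F(x^k)$ satisfy Assumption 3.1(a).

(c) Any approximate state becomes exact after finitely many refinements.

### 4.1. Approximation errors as backward errors

An approximate state with residual $r$ solves $e(u,z)-r=0$ exactly. Formulas (2.2) involve only derivatives of $e$, so they are unaffected by this shift.

**Lemma 4.2.** *Let Assumption 4.1(a) hold. There are a neighborhood $\mathcal N$ of $(\bar u,\bar z)$ and a $C^2$ function $\varphi$, defined on an open ball about $(0,\bar z)\in W\times Z$, such that $\|\varphi''\|\le\Lambda<\infty$, $\varphi(0,z)=\widehat J(z)$, and*

$$D_1(u,z)=\varphi_z(r,z),\qquad D_2(u,z)=\varphi_{zz}(r,z),\qquad r:=e(u,z), \tag{4.1}$$

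*for all $(u,z)\in\mathcal N$. Moreover, $z\mapsto u(z)$ is continuous near $\bar z$.*

**Proof.** The $C^2$ map $(u,z)\mapsto(e(u,z),z)$ has a boundedly invertible derivative at $(\bar u,\bar z)$. By the inverse function theorem, it is a $C^2$ diffeomorphism from a neighborhood $\mathcal N$ onto a ball about $(0,\bar z)$. In particular, $e_u$ is boundedly invertible on $\mathcal N$. Write the inverse map as $(S(r,z),z)$ and set

$$\varphi(r,z):=J(S(r,z),z).$$

Then $S(0,z)=u(z)$, and $\varphi''$ is bounded once the ball and $\mathcal N$ are shrunk.

Fix $(u,z)\in\mathcal N$, its residual $r$ and its adjoint $p$. For $\zeta$ near $z$ we have $e(S(r,\zeta),\zeta)=r$. Hence $S_z(r,z)=-e_u^{-1}e_z$ and

$$\varphi(r,\zeta)=\mathcal L(S(r,\zeta),\zeta,p)-\langle p,r\rangle .$$

Differentiate once and twice at $\zeta=z$. Because $\mathcal L_u(u,z,p)=0$ and $S_zv=w$, this gives

$$\varphi_z=\mathcal L_z,\qquad \varphi_{zz}v=S_z^*(\mathcal L_{uu}w+\mathcal L_{uz}v)+\mathcal L_{zu}w+\mathcal L_{zz}v .$$

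These are the expressions (2.2). $\square$

### 4.2. Convergence of the adaptive method

**Algorithm 2** (Adaptive method of [1], with unit steps). Given $x^0$ and $\beta>0$, for $k=0,1,\dots$:

1. Choose an approximation $\widetilde u^k$ of $u(z^k)$.
2. Set $r^k:=e(\widetilde u^k,z^k)$. Form $\widetilde F_k$ from $F(x^k)$ by replacing $\widehat J'(z^k)$ with $D_1(\widetilde u^k,z^k)$.
3. Refine $\widetilde u^k$ and return to Step 2 unless
$$\|r^k\|\le\|\widetilde F_k\|^{1+\beta}. \tag{4.2}$$
4. Form $\widetilde M^k$ from $M^k\in\partial^*F(x^k)$ by replacing $\widehat J''(z^k)$ with $D_2(\widetilde u^k,z^k)$.
5. Solve $\widetilde M^ks^k=-\widetilde F_k$, set $x^{k+1}=x^k+s^k$, and stop if $s^k=0$.

If $(\widetilde u^k,z^k)\in\mathcal N$, then (4.1) and the mean value inequality give

$$\|\epsilon^k\|=\|\varphi_z(r^k,z^k)-\varphi_z(0,z^k)\|\le\Lambda\|r^k\|,\qquad \|\Delta^k\|=\|\varphi_{zz}(r^k,z^k)-\varphi_{zz}(0,z^k)\| . \tag{4.3}$$

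**Theorem 4.3.** *Let Assumption 4.1 hold. There are $\delta,\tau>0$ with the following property. If $x^0\in B_\delta$ and all approximate states satisfy*

$$\|\widetilde u^k-u(z^k)\|\le\tau, \tag{4.4}$$

*then Algorithm 2 is well defined and either*

(i) *stops with $x^k=\bar x$, or*

(ii) *generates a sequence that converges q-superlinearly to $\bar x$.*

**Proof.** The maps $\widehat J,h,g$ are $C^2$ and the projection is nonexpansive, so (3.2) holds for some $L$. The refinement loop ends because $r^k=0$ passes (4.2). For an accepted state with $(\widetilde u^k,z^k)\in\mathcal N$, (4.2) and (4.3) give

$$\alpha_k\le\Lambda\|\widetilde F_k\|^\beta+C\,\|\varphi_{zz}(r^k,z^k)-\varphi_{zz}(0,z^k)\| . \tag{4.5}$$

The right-hand side is a continuous function of $(\widetilde u^k,x^k)$ that vanishes at $(\bar u,\bar x)$. Since $u(\cdot)$ is continuous, we can choose $\delta_0$ and $\tau$ so that $x^k\in B_{\delta_0}$ and (4.4) imply $(\widetilde u^k,z^k)\in\mathcal N$ and make the right-hand side at most $\theta:=1/(2+CL)$. Then $C\|\Delta^k\|<1$, so $\widetilde M^k$ is boundedly invertible, and Assumption 3.1(d) holds.

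By Theorem 3.3, either the algorithm stops at $\bar x$, or $x^k\to\bar x$ and $\widetilde F_k\to0$. In the second case, (4.2) gives $r^k\to0$, and (4.5) gives $\alpha_k\to0$. Theorem 3.3 now yields the rate. $\square$

**Remark 4.4** (Comparison with [1, Th. 4.12]).

(a) The proof in [1] works in the regime of small $\|\widetilde F_k\|$ and uses a stability estimate $\underline\sigma\|\widetilde u-u(z)\|\le\|e(\widetilde u,z)\|$. Given this estimate, an accepted state satisfies (4.4) whenever $\|\widetilde F_k\|^{1+\beta}\le\underline\sigma\tau$. Thus (4.4) holds in that regime. It can also be enforced by using $\min\{\|\widetilde F_k\|^{1+\beta},\underline\sigma\tau\}$ in (4.2).

(b) We used neither Lipschitz continuity of second derivatives [1, Assumption 4.6] nor a uniform bound on $\widetilde M^k$ [1, (4.7)].

(c) The $C^2$ hypothesis is the setting of [16, Sec. 1.6.5], from which [1] takes its Hessian formula. One may instead assume that the second derivatives of $J$ and $e$ are locally bounded and that those of $\mathcal L$ are Lipschitz in $(u,p)$, uniformly in $z$. Then $D_1$ and $D_2$ are built by sums, products and inversion from bounded maps that are uniformly Lipschitz in $u$. Since $S$ is locally Lipschitz, both errors in (4.3) are $O(\|r^k\|)$, and the same proof applies.

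## 5. Example problem: A scalar state equation

We show that Assumption 3.1(d) and condition (4.4) cannot simply be dropped. Take $U=W=Z=\mathbb R$, $J(u,z)=u^2/2$ and $e(u,z)=u-z$, with no further constraints. Then

$$F(z)=z,\qquad \bar z=0,\qquad C=L=1,\qquad \widetilde F_k=\widetilde u^k,\qquad \widetilde M^k=M^k=1 .$$

Start from any $z^0\in(0,1)$ and choose $\widetilde u^k=(-1)^k$. The iterates alternate between $z^0$ and $z^0-1$, so they do not converge. Nevertheless $\Delta^k=0$, and $\epsilon^k=r^k$ alternates between $1-z^0$ and $-z^0$. Hence

$$|\epsilon^k|=|r^k|\le1=|\widetilde F_k|^{1+\beta}.$$

Assumption 3.1(a)–(c) holds literally, and every state passes the test (4.2). The remaining hypotheses of [1, Th. 4.12] also hold, with $(-2,2)$ for each of the open sets appearing there. The test fails to reject these states because a large state error makes its right-hand side large as well.

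Finally, apply Algorithm 1 to the same $F$ with exact values and $\widetilde M^k=1/2$. Then $\alpha_k=1/2=1/(1+CL)$ and $z^{k+1}=-z^k$. Equality holds in (3.3), and the strict bound on $\theta$ in Assumption 3.1(d) cannot be relaxed in this example.
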